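# Covert Communications on Poisson Packet Channels with an Active Warden: A Log-Squared Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that Jack sends packets to Steve as a Poisson process of rate $\lambda$ for a time $T$. Alice may only delay these packets, and she hides a message for Bob in their timings using a secret key of unrestricted length. If warden Willie only watches, she is known to achieve order $\lambda T$ covert bits. We allow Willie to delay the packets as well, causally, and study two scenarios. In the first, he has a hard budget $d$ on the average delay. We determine the covert capacity for every $d$. For large $d$ it is asymptotic to $8\kappa/(\lambda d^2)$ nats per second, where $\kappa=(a/3)^3\approx0.4734$ and $-a$ is the first zero of the Airy function. In the second, Willie has no delay budget but must himself be covert: on innocent traffic, his output must be within relative entropy $\delta$ of Jack's process. We prove that the least mutual information between the input and output of such a relay is $(\kappa/\delta+o(1))\ln^2(\lambda T)$. For fixed $\delta>0$, detection advantage $\epsilon>0$ and error probability $0<\zeta<1-\epsilon$, Alice can then send $\Theta(\ln^2(\lambda T))$ nats and no more. The coefficient is asymptotic to $\kappa\zeta^2/\delta$ as $\delta\to0$ and then $\epsilon\to0$.

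## I. Introduction

Encryption hides what is said, whereas covert communication hides that anything is said at all. On Gaussian channels the latter obeys a square root law [1]. Soltani, Goeckel, Towsley and Houmansadr [2] carried the question to Poisson packet channels. They showed that a relay can covertly buffer on the order of $\sqrt{\lambda T}$ packets, and that Alice can use such a buffer, with the timing codes of [3], to send order $\lambda T$ covert bits. Related work treats renewal traffic [4], flow fingerprinting [5], secret key rates [6] and queue-based stegocodes [7].

These results show that watching is a poor defense. A warden on the link can also disturb the timings, and the buffering lemma of [2] is available to him as much as to Alice. We therefore ask how much covert communication survives when Willie delays packets, and whether he can close the channel without being noticed.

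Delay is a classical countermeasure [8]. Giles and Hajek [9] studied games between a timing transmitter and a jammer with limited delay or buffer. Neither player there has to imitate innocent traffic, and good strategies use conspicuous batches. Predictive mitigation [10] limits leakage to $\mathcal O(\log^2T)$ bits by imposing a visible release schedule, a mechanism unrelated to ours. Wang and Moulin [11] treat steganography with an active warden for memoryless covers and per-letter distortion. The information needed to reproduce Poisson arrivals is studied in [12] under a mean delay constraint and in [13] under a service time constraint. The linking of flows across a relay with bounded delay is studied in [14].

We consider a Willie who delays packets causally but cannot insert or drop them. Alice and Bob share an unrestricted key, and their covertness and error parameters satisfy $\epsilon+\zeta<1$.

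In the first scenario, Willie's total delay is at most $d$ times the expected number of packets. Theorem 1 shows that the covert capacity is
$$\lambda\,\inf\Big\{\sum_{q\ge0}\pi_q\ln\frac{\pi_q}{\pi_{q+1}}:\ \sum_{q\ge0}q\pi_q\le\lambda d\Big\}\quad\text{nats per second},$$
where $\pi$ is a probability distribution. This decays as $1/d^2$. An exponential server with the same mean delay leaves a rate of order $1/d$ [3], so it is far from Willie's best choice.

In the second scenario, the only restriction on Willie's delays is that his output look innocent. Theorem 2 gives the asymptotically exact tradeoff between the relative entropy $\delta$ of a relay's output and the information that the output retains about the input. For every fixed $\delta$, the smallest possible product is $(\kappa+o(1))\ln^2(\lambda T)$. Theorem 3 turns this into a coding theorem: a covert warden can reduce Alice's throughput from order $\lambda T$ to order $\ln^2(\lambda T)$, and no further. To our knowledge, none of the three results was previously known.

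The scaling has a simple explanation. Keeping a backlog near $m$ packets requires rate corrections of relative size $1/m$, which leak about $1/m^2$ nats per packet. A similar inverse square appears in power–delay tradeoffs [15]. A backlog growing as $c\sqrt t$ thus leaks about $c^{-2}\ln T$ nats and costs about $c^2\ln T$ in relative entropy.

Section II gives the model, and Section III develops a relay and a decoder used throughout. Sections IV and V treat the two scenarios.

## II. System Model and Metrics

### A. System Model

We measure time so that $\lambda=1$. For general $\lambda$, replace $T$ by $\lambda T$. Packet streams are counting paths on $[0,T]$, and $\mathbb P_0$ is the law of the unit-rate Poisson process.

A *relay* maps an input path $x$ to an output path $y\le x$. Its output on $[0,t]$ is a function of its input on $[0,t]$ and of randomness independent of the input. Packets keep their order and contents, and may leave in batches.

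Jack's stream $A$ has law $\mathbb P_0$. Alice has a message uniform on $\{1,\dots,M\}$ and a key shared with Bob. The stream, message and key are independent. She passes $A$ through a relay that depends on the message and key, producing $X$. Willie observes $X$ and passes it through his own relay, producing $Y$. His backlog is $Q=X-Y$. He knows Alice's scheme but not her key or message. Bob observes $Y$ and does not know which relay Willie uses.

In **Scenario 1**, Willie may use any relay that always satisfies
$$\int_0^TQ(t)\,dt\le bT.\tag{1}$$
The integral is the total time that packets spend in his buffer, so $b=\lambda d$.

In **Scenario 2**, Willie may use any *$\delta$-covert* relay, meaning one whose output law $\mathbb P_Y$ satisfies
$$\mathcal D(\mathbb P_Y\|\mathbb P_0)\le\delta\quad\text{when the input has law }\mathbb P_0.\tag{2}$$

We write $\Lambda=\ln(1+T)$, $h(t)=(1+t)^{-1/2}$ and $\phi(x)=x\ln x-x+1$. Thus $\int_0^Th^2=\Lambda$, and
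$$\phi(1+x)\le\min\{x^2,\ x^2/2+|x|^3/2\},\qquad x\ge-1.\tag{3}$$
Throughout, $-a=-2.338\ldots$ is the largest zero of $\mathrm{Ai}$, and $\kappa=a^3/27$.

### B. Hypothesis Testing

Under $H_0$, Alice is silent and $X=A$. Under $H_1$, she transmits and $X$ has a law $\mathbb P_1$, averaged over the key and message. The least value of $\mathbb P_{FA}+\mathbb P_{MD}$ that Willie can attain is one minus the total variation distance between $\mathbb P_0$ and $\mathbb P_1$.

We use the standard likelihood formula for point processes [16]. If a relay releases packets with predictable intensity $\mu_t$, then, given the input, its output has density $\exp(\int\ln\mu_t\,dY-\int(\mu_t-1)\,dt)$ with respect to $\mathbb P_0$. The mean logarithm of this density is $\mathbb E\int\phi(\mu_t)\,dt$.

### C. Covertness

Alice is *$\epsilon$-covert* if $\mathbb P_{FA}+\mathbb P_{MD}\ge1-\epsilon$ for every test.

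### D. Reliability

A scheme is *$\zeta$-reliable* if Bob's error probability $\mathbb P_e$ is at most $\zeta$ for every relay allowed to Willie. Let $M_1(T)$ and $M_2(T)$ be the largest numbers of messages of $\epsilon$-covert, $\zeta$-reliable schemes in the two scenarios.

We need two standard information-spectrum bounds (cf. [17]). A *score* is a function $\ell(u,y)\ge0$ with $\int\ell(u,y)\,\mathbb P_0(du)=1$ for every $y$. Suppose that the codewords are independent with law $\mathbb P_0$, that $Y$ is independent of the unused ones, and that Bob selects the codeword of highest score. If $U$ is the true codeword, Markov's inequality and the union bound give
$$\mathbb P_e\le\mathbb P\big(\ln\ell(U,Y)\le\ln M+\Lambda\big)+e^{-\Lambda}.\tag{4}$$

Next, fix Willie's relay and any reference law for $Y$. Let $\imath$ be the log-density of $Y$ given $X$ with respect to that law, set to $+\infty$ on the singular part. Under the reference law Bob is correct with probability $1/M$. So the probability that he is correct and $\imath\le\ln M-\Lambda$ is at most $e^{-\Lambda}$. Every $\epsilon$-covert scheme therefore has
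$$\mathbb P_e\ge\mathbb P(\imath\le\ln M-\Lambda\mid H_0)-\epsilon-e^{-\Lambda}.\tag{5}$$

## III. Covert Buffering and Decoding

### A. Buffering

The relay of [2] fills its buffer by stretching time, so that during this phase its output reveals its input. We need a relay that fills its buffer while almost ignoring its input. We start from an infinite-server queue with a random slowdown, and replace its release rate by the conditional mean of that rate given the backlog and the past output. This draws on quasi-reversibility [18], Markov functions [19] and Markovian projection [20].

Call a probability density $w$ *regular* if it is $C^1$, has mean one, is supported in some $[\underline z,\bar z]\subset(0,\infty)$, and $\rho=w'/w$ lies in $L^4(w)$. Write $\|\rho\|_p$ for the norm in $L^p(w)$, and put $J(w)=\|\rho\|_2^2$.

Fix a regular $w$, times $0\le t_0<\dots<t_k\le T$, and $0<c\le1/(2\bar z)$. For $z\in[\underline z,\bar z]^k$, let $\beta_z(t)=cz_jh(t)$ on $(t_{j-1},t_j]$, and let $\beta_z=0$ elsewhere. Define
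$$m_j(t)=c\int_{(t_{j-1},t_j]\cap[0,t]}h,\qquad B_z(t)=\sum_jz_jm_j(t),\qquad\sigma_j^2=c^2\int_{t_{j-1}}^{t_j}h^2.$$
Let $Z_1,\dots,Z_k$ be independent with density $w$.

**Lemma 1.** *There is a relay that forwards packets immediately until $t_0$ and then releases them with a predictable intensity $\mu_t$, such that the following hold for input law $\mathbb P_0$.*

*(a) The output law is the mixture over $Z$ of the Poisson laws with intensity $1-\beta_Z$.*

*(b) For each $j$, $t>t_{j-1}$ and $1\le p\le4$,*
$$\big(\mathbb E|\mu_t-1|^p\big)^{1/p}\le\frac{\|\rho\|_p+2\sigma_j+4c}{m_j(t)}.$$

*(c) For $t>t_0$, we have $\mathbb E\mu_t\le1$ and $\mathbb E\phi(\mu_t)\le1+\ln\big(1+1/(\underline z\sum_jm_j(t))\big)$.*

**Proof.**

**Construction**: Put $\nu_z=1-\beta_z$. Let $p_B$ be the Poisson mass function with mean $B$, with $p_B(-1)=0$. For an output path $y$, define
$$\mathcal L_z(t)=\exp\Big(\int_0^t\ln\nu_z\,dy+\int_0^t\beta_z\Big),$$
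$$f_t(q)=\mathbb E_Z\big[\mathcal L_Z(t)\,p_{B_Z(t)}(q)\big],\qquad g_t(q)=\mathbb E_Z\big[\mathcal L_Z(t)\,\nu_Z(t)\,p_{B_Z(t)}(q-1)\big].$$
When it holds $q$ packets, the relay releases one at rate $\mu_t(q)=g_{t-}(q)/f_{t-}(q)$. This rate is at most $q/(\underline z\sum_jm_j(t))$. Hence the relay is well defined and never releases from an empty buffer.

**Analysis**: Let $F_t(q)$ be the joint density of the backlog at time $t$ and the output on $[0,t]$, with respect to counting measure and $\mathbb P_0$. Between output points it satisfies
$$\partial_tF_t(q)=F_t(q-1)-\mu_t(q)F_t(q),$$
and at an output point $F_t(q)=\mu_t(q+1)F_{t-}(q+1)$.

The function $f$ satisfies the same equations. Indeed, $\partial_Bp_B(q)=p_B(q-1)-p_B(q)$, so between output points
$$\partial_tf_t(q)=\mathbb E_Z[\beta_Z\mathcal L_Zp_{B_Z}(q-1)]=f_t(q-1)-g_t(q).$$
At an output point, $f_t(q)=g_{t-}(q+1)$. Both functions equal $\mathbf 1\{q=0\}$ at $t_0$. The system is triangular in $q$ and $\mu_t(q)\ge0$, so its solution is unique and $F=f$. Summing over $q$ proves (a).

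For fixed $t$, we may therefore generate the output and the backlog as follows. Draw $Z$. Given $Z$, draw a Poisson path $y$ of intensity $\nu_Z$ and, independently, a Poisson variable $q$ of mean $B_Z(t)$. In this representation,
$$\mu_t=\mathbb E[\nu_Zq/B_Z\mid q,y].$$
Given $Z$, the mean of $\phi(\nu_Zq/B_Z)$ is $\phi(\nu_Z)+\nu_Z\mathbb E\ln((q+1)/B_Z)$. Jensen's inequality now gives (c).

For (b), substitute $p_{B_z}(q-1)=p_{B_z}(q)+m_j^{-1}\partial_{z_j}p_{B_z}(q)$ in $g_t$ and integrate by parts in $z_j$. This yields
$$\mu_t-1=-\mathbb E\Big[\beta_Z+\frac{\nu_Z\,(\rho(Z_j)+\Sigma)+\partial_{z_j}\nu_Z}{m_j(t)}\ \Big|\ q,y\Big],\qquad\Sigma=\partial_{z_j}\ln\mathcal L_Z(t).$$
Given $Z$, the variable $\Sigma$ is the integral of $-ch/\nu_Z$ against the compensated Poisson process on $(t_{j-1},t_j]\cap[0,t]$. Its second and fourth cumulants are at most $2\sigma_j^2$ and $8c^2\sigma_j^2$. Its $L^4$ norm is therefore at most $2(\sigma_j+c)$. Also $|\partial_{z_j}\nu_Z|\le c$ and $\beta_Z(t)m_j(t)\le2\bar zc^2\le c$. Conditional expectation contracts $L^p$, which proves (b). ∎

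### B. Encoding

Alice buffers and transmits at the same time. The key contains independent unit-rate Poisson point sets $\Pi_1,\dots,\Pi_M$ in $[0,T]\times[0,\infty)$. Codeword $U_i$ counts the points of $\Pi_i$ of height less than one.

Given an integer $n\ge1$, Alice uses a *window* $(t_0,t_1]$ with $\int_{t_0}^{t_1}h^2=\Lambda/n$. She runs the relay of Lemma 1 with $k=1$, a fixed regular $w$, and $c=\epsilon\sqrt{n/\Lambda}/\bar z$. This choice of $c$ is allowed for large $T$. To send message $i$, she releases a packet at time $t>t_0$ exactly when $\Pi_i$ has a point at that time with height less than $\mu_t$.

By Lemma 1(a), convexity and (3),
$$\mathcal D(\mathbb P_1\|\mathbb P_0)\le\mathbb E\int\beta_Z^2\le\epsilon^2.$$
Pinsker's inequality shows that she is $\epsilon$-covert.

Write $U=U_i$. A *mismatch* is a point that belongs to exactly one of $U$ and $X$. After $t_0$, mismatches occur at mean rate $\mathbb E|\mu_t-1|\le2$. If $4(1+t_0)\le1+t\le1+t_1$, then $m_1(t)\ge c/h(t)$, and Lemma 1(b) gives
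$$\mathbb E|\mu_t-1|\le\frac{c_0}{\epsilon\sqrt n}\sqrt\Lambda\,h(t)\tag{6}$$
for an absolute constant $c_0$.

Call $(U,X,Y)$ a *causal triple* if $Q=X-Y\ge0$ and all three processes are adapted to a filtration with respect to which $U$ is a unit-rate Poisson process. This encoder, followed by any relay, gives a causal triple. The filtration is generated by Willie's private randomness and the pasts of $A$ and $\Pi_i$.

### C. Decoding

Bob needs a single score that works against every relay. A *certificate* $(r,\gamma,\theta)$ consists of numbers $\gamma,\theta\ge0$ and a function $r:\mathbb Z\to(0,\infty)$ with bounded logarithm, such that
$$\ln r(q+1)-r(q)+1\ge\gamma-\theta q\qquad\text{for all }q\ge0.\tag{7}$$

**Lemma 2.** *Fix a certificate, an integer $N\ge1$ and a block $I=(s,s']$ of length $L$. There is a score $\ell_I$, depending only on increments in $I$, such that every causal triple satisfies*
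$$\ln\ell_I(U,Y)\ge\gamma L-\theta\int_IQ-\frac{Q(s')}{2N}-\mathcal E.$$
*Here $\mathcal E\ge0$ and, with $\Delta$ the number of mismatches in $I$,*
$$\mathbb E\mathcal E\le4+3\theta(N-1)L+\sqrt L\,\|\ln r\|_\infty+\gamma L\,\mathbb E\Delta/N.$$

**Proof.** Bob guesses the final backlog $q$ and reconstructs the backlog backward in time. Define
$$q(t)=q-[u(s')-u(t)]+[y(s')-y(t)],$$
$$S_q=\int_I\ln r(q(t-)+1)\,du(t)-\int_I\big(r(q(t))-1\big)\,dt.$$
Fix $y$ and let $u$ have law $\mathbb P_0$. Almost surely, $q(t-)+1=q(t)$ at the points of $u$. Moreover, $q(t)$ depends only on the points of $u$ after $t$. Thus $e^{S_q}$ is the likelihood ratio of a process with bounded predictable intensity in reversed time, and it has mean one. It follows that
$$\ell_I=\frac12+\frac12\sum_{q\ge0}\omega_qe^{S_q},\qquad\omega_q=\frac N{(N+q)(N+q+1)},$$
is a score, because the weights $\omega_q$ sum to one.

Now take a causal triple. For $j=N-1,\dots,2N-2$, define the adapted process
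$$q_j(t)=Q(s)+j+[U(t)-U(s)]-[Y(t)-Y(s)].$$
It is the path reconstructed from the guess $q_j(s')$. The corresponding value of $S$ is
$$\int_I\big[\ln r(q_j(t)+1)-r(q_j(t))+1\big]dt+W_j,\qquad W_j=\int_I\ln r(q_j(t-)+1)\,(dU-dt).$$
The last integrand is predictable in forward time, so $\mathbb E|W_j|\le\sqrt L\|\ln r\|_\infty$.

Suppose that $\Delta<N$. Then $Q\le q_j\le Q+3(N-1)$ on $I$, and
$$-\ln\big(N\omega_{q_j(s')}\big)\le2\ln\big(4+Q(s')/N\big)\le\ln16+Q(s')/(2N).$$
Keep only these $N$ terms of $\ell_I$, and apply Jensen's inequality and (7). If instead $\Delta\ge N$, use $\ell_I\ge1/2$. In both cases the claimed inequality holds with
$$\mathcal E=\ln32+3\theta(N-1)L+\frac1N\sum_j|W_j|+\gamma L\,\mathbf 1\{\Delta\ge N\}.$$
Markov's inequality bounds the mean of the last term. ∎

A product of such scores over disjoint blocks is again a score, since a Poisson process has independent increments.

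## IV. Warden with a Delay Budget (Scenario 1)

For a strictly positive distribution $\pi$ on $\{0,1,\dots\}$ with mean $\bar\pi$, let
$$\Phi(\pi)=\sum_{q\ge0}\pi_q\ln\frac{\pi_q}{\pi_{q+1}},\qquad C(b)=\inf\{\Phi(\pi):\bar\pi\le b\}.$$
The following two facts are proved in the Appendix.

**Fact 1.** *The function $C$ is finite and continuous on $(0,\infty)$. For each $R<C(b)$, there is a certificate with $\gamma-\theta b>R$.*

**Fact 2.** *(i) For $0<a'<a$ there is a constant $c_1$ such that, for all large $H$, there is a certificate $(r,\,2a'/H^2,\,2/H^3)$ with $\|\ln r\|_\infty\le c_1/H$.*

*(ii) There are regular densities with $J(w)$ arbitrarily close to $16\kappa$.*

**Theorem 1.** *In Scenario 1, fix $b,\epsilon,\zeta>0$ with $\epsilon+\zeta<1$. Then*
$$\lim_{T\to\infty}\frac{\ln M_1(T)}T=C(b).$$
*Moreover, $b^2C(b)\to8\kappa$ as $b\to\infty$.*

**Proof.** *(Achievability)*

**Construction**: Alice uses the encoder of Section III with window $(0,T]$. Bob fixes a certificate and lays down a grid of spacing $L=T^{1/4}$, with an independent uniform offset. His score $\ell$ is the product of the scores of Lemma 2, with $N=1$, over the complete blocks in $[0,T]$.

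**Analysis**: Covertness was shown in Section III. By (6), the expected total number of mismatches is $\mathcal O(\sqrt{T\Lambda})$. By (1), the sum of $Q$ over the grid points has mean at most $bT/L$. Lemma 2 therefore gives
$$\ln\ell\ge\gamma(T-2L)-\theta bT-\mathcal E',\qquad\mathbb E\mathcal E'=\mathcal O\big(T/\sqrt L+L\sqrt{T\Lambda}\big)=o(T),$$
with $\mathcal E'\ge0$, uniformly over Willie's relays. By (4), every rate below $\gamma-\theta b$ is achievable with vanishing error. Fact 1 gives every rate below $C(b)$.

*(Converse)* Let $R>C(b)$. By continuity, there is a $\pi$ with $\bar\pi<b$ and $\Phi(\pi)<R$. When Willie holds $q$ packets, he serves at rate $r_q=\pi_{q-1}/\pi_q$, with $r_0=0$. If $\int Q$ reaches $bT$, he empties his buffer and stops delaying. Thus (1) always holds.

Under $H_0$, and without this last rule, $Q$ is an irreducible nonexplosive birth–death chain with stationary law $\pi$. Take $\mathbb P_0$ as the reference law. The ergodic theorem gives, almost surely,
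$$\frac1T\int_0^TQ\to\bar\pi,\qquad\frac{\imath}T\to\sum_q\pi_q\phi(r_q)=\Phi(\pi).$$
The budget is therefore reached with vanishing probability, and on all other paths the last rule leaves $\imath$ unchanged. If $\ln M\ge RT$, then (5) gives $\mathbb P_e\ge1-\epsilon-o(1)>\zeta$.

*(Large Delay)* The two parts above show that $C(b)\ge\gamma-\theta b$ for every certificate. Fact 2(i) with $H=3b/(2a')$ gives $C(b)\ge8a'^3/(27b^2)$ for large $b$.

For the opposite bound, let $\pi_q=\mathbb E\,p_{bZ}(q)$, where $Z$ has a regular density. Integration by parts gives $\pi_{q-1}/\pi_q=1-\mathbb E[\rho(Z)\mid q]/b$. By (3),
$$C(b)\le\Phi(\pi)\le\frac{J(w)}{2b^2}+\mathcal O(b^{-3}).$$
Let $a'\uparrow a$ and apply Fact 2(ii). ∎

## V. Covert Warden (Scenario 2)

The buffering lemma of [2] limits the backlog of a covert relay at a single time. We need a limit that is shared among all time scales. For an interval $\mathcal T$, define
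$$V(\mathcal T)=\frac1{2\sqrt\Lambda}\int_{\mathcal T}h(t)^3Q(t)\,dt,\qquad V=V([0,T]).$$

**Lemma 3.** *Every $\delta$-covert relay with input law $\mathbb P_0$ has $\mathbb EV\le\sqrt{2\delta}$.*

**Proof.** Let $G(y)=\Lambda^{-1/2}\int_0^Th\,(dt-dy)$. Integration by parts gives
$$G(Y)-G(X)=\Lambda^{-1/2}h(T)Q(T)+V\ge V,$$
and $\mathbb EG(X)=0$. For $s>0$, the Poisson exponential formula and the inequality $e^{-x}-1+x\le x^2/2$ for $x\ge0$ give $\ln\int e^{sG}d\mathbb P_0\le s^2/2$. The variational formula for relative entropy then yields $s\,\mathbb EG(Y)\le\delta+s^2/2$. Take $s=\sqrt{2\delta}$. ∎

Next we show that a small value of $V$ forces a large score.

**Lemma 4.** *For each $\eta\in(0,1)$ there is a $\chi_0(\eta)>0$ with the following property. Fix $n\ge1$, $v>0$ and $\chi\ge0$ with $\chi v\le\chi_0(\eta)$. Let $\mathcal T\subset[\Lambda^2,T]$ be an interval with $\int_{\mathcal T}h^2=(1+o(1))\Lambda/n$. For large $T$, there is a score $\ell$, depending on an independent random offset, such that*
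$$\mathbb P\Big(V(\mathcal T)\le\frac vn,\ \ \ln\ell(U,Y)<(1-\eta)\frac{2\kappa\Lambda^2}{nv^2}\Big)\le\eta$$
*for every causal triple whose mean mismatch rate on $\mathcal T$ is at most $\chi\sqrt\Lambda\,h(t)$.*

**Proof.** Put
$$\alpha=\frac{3v}a,\qquad H(t)=\frac\alpha{\sqrt\Lambda\,h(t)},\qquad\Gamma=\frac{\Lambda^2}{n\alpha^2}.$$
Then $2\kappa\Lambda^2/(nv^2)=2a\Gamma/3$. On the event $\mathcal G=\{V(\mathcal T)\le v/n\}$,
$$\int_{\mathcal T}QH^{-3}\le2a\Gamma/3.\tag{8}$$

Fix $0<a'<a$ and $K\ge1$. In the variable $\ln(1+t)$, lay down a grid of spacing $K\alpha^2/\Lambda$ with a uniform offset. There are $(1+o(1))\Gamma/K$ complete blocks in $\mathcal T$. On each block, $H(t)$ is within a factor $1+o(1)$ of its value $H$ at the left endpoint, and the length is $L=(1+o(1))KH^2$. Also $H\ge\alpha\sqrt\Lambda\to\infty$.

On each block, apply Lemma 2 with the certificate of Fact 2(i) and $N=\lceil H/\sqrt K\rceil$. Let $\ell$ be the product of these scores. We bound the three contributions in turn.

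- By (8), on $\mathcal G$ the terms $\gamma L-\theta\int_IQ$ sum to at least $(2a'-4a/3-o(1))\Gamma$.
- Averaged over the offset, the grid points have density $1/(KH(t)^2)$. By (8), on $\mathcal G$ the sum of the terms $Q(s')/(2N)$ has average at most $\Gamma/\sqrt K$ for large $T$.
- Each block has $\mathbb E\Delta\le\chi\alpha L/H$. Hence $\mathbb E\mathcal E=\mathcal O(\sqrt K+\chi vK^{5/2})$, with a constant depending only on $a'$.

Thus, on $\mathcal G$,
$$\ln\ell\ge(2a'-4a/3-o(1))\Gamma-\mathcal E',\qquad\mathbb E[\mathcal E'\mathbf 1_{\mathcal G}]\le c_2\Gamma\big(K^{-1/2}+\chi vK^{3/2}\big),$$
where $\mathcal E'\ge0$ and $c_2$ depends only on $a'$.

Choose $a'$ with $2(a-a')<\eta a/3$. For large $T$, the event in the lemma then requires $\mathcal E'>\eta a\Gamma/3$. Choose $K$ large and then $\chi_0$ small, both depending only on $\eta$, and apply Markov's inequality. ∎

We can now determine how far a covert relay can separate its output from its input.

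**Theorem 2.** *Fix $\delta>0$ and let $X$ have law $\mathbb P_0$. Then*
$$\inf_{\delta\text{-covert relays}}I(X;Y)=\Big(\frac\kappa\delta+o(1)\Big)\ln^2T.$$
*Moreover, there are $\delta$-covert relays attaining this value with two further properties.*

*(i) The information density $\imath$ of $(X,Y)$ satisfies $\imath/\Lambda^2\to\kappa/\delta$ in probability.*

*(ii) Under $\mathbb P_0$, the ratio $\mathcal L=d\mathbb P_Y/d\mathbb P_0$ has bounded second moment and converges in law to $\exp(\sqrt{2\delta}\,\xi-\delta)$, where $\xi$ is standard normal.*

**Proof.** *(Achievability)*

**Construction**: Fix a regular $w$ and $0<\sigma<\sqrt{2\delta}$. Use Lemma 1 with
$$k=\lceil\sqrt\Lambda\rceil,\qquad\ln(1+t_j)=j\Lambda/k,\qquad c=\sigma/\sqrt\Lambda.$$
Then $\sigma_j^2=\sigma^2/k\to0$.

**Analysis**: *(Covertness)* By Lemma 1(a), $\mathcal L=\mathbb E_Z\mathcal L_Z(T)$. The Poisson exponential formula gives
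$$\int\mathcal L_z(T)\mathcal L_{z'}(T)\,d\mathbb P_0=\exp\Big(\frac{\sigma^2}k\sum_jz_jz_j'\Big).$$
The $Z_j$ are bounded and have mean one. Expanding the square and using the law of large numbers shows that $\mathcal L-\mathcal L_{(1,\dots,1)}(T)\to0$ in $L^2(\mathbb P_0)$, and that $\int\mathcal L^2d\mathbb P_0\to e^{\sigma^2}$.

Under $\mathbb P_0$, the logarithm of $\mathcal L_{(1,\dots,1)}(T)$ is a constant plus a Poisson integral with vanishing jumps. Its mean tends to $-\sigma^2/2$ and its variance to $\sigma^2$. Hence $\mathcal L$ converges in law to $e^{\sigma\xi-\sigma^2/2}$. The bounded second moment makes $\phi(\mathcal L)$ uniformly integrable, so
$$\mathcal D(\mathbb P_Y\|\mathbb P_0)\to\sigma^2/2<\delta.$$

*(Leakage)* We have
$$I(X;Y)\le\mathcal D(\mathbb P_{XY}\|\mathbb P_0\times\mathbb P_0)=\int_0^T\mathbb E\phi(\mu_t)\,dt.$$
By Lemma 1(c), the times $t\le\Lambda^{3/2}$ contribute $\mathcal O(\Lambda^{3/2}\ln\Lambda)$.

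For later times, let $m(t)=\max_jm_j(t)$. If $t\in(t_{j-1},t_j]$ and $x=\ln\frac{1+t}{1+t_{j-1}}$, then
$$m_j(t)=\frac{2c}{h(t)}\big(1-e^{-x/2}\big),\qquad m_{j-1}(t)=\frac{2c}{h(t)}e^{-x/2}\big(1-e^{-\Lambda/(2k)}\big),$$
the second formula holding for $j\ge2$. For large $T$ and all $t\ge\Lambda^{3/2}$, it follows that $m(t)\ge2c/(3h(t))$, which tends to infinity uniformly. Also $m(t)=(1-o(1))\,2c/h(t)$ when $x\ge\Lambda^{1/4}$. The times with $x<\Lambda^{1/4}$ contribute at most $k\Lambda^{1/4}=o(\Lambda)$ to $\int h^2$.

Lemma 1(b) with $p=2,3$ and inequality (3) give $\mathbb E\phi(\mu_t)\le(J(w)+o(1))/(2m(t)^2)$, uniformly for $t\ge\Lambda^{3/2}$. Therefore
$$I(X;Y)\le\frac{J(w)+o(1)}{8\sigma^2}\,\Lambda^2.$$
Choose a sequence of parameters with $\sigma^2\uparrow2\delta$ and $J(w)\to16\kappa$, and advance along it slowly enough as $T$ grows. This gives $\delta$-covert relays that satisfy (ii) and $I(X;Y)\le(\kappa/\delta+o(1))\Lambda^2$.

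*(Converse)* Take $\delta$-covert relays, along any sequence $T\to\infty$, for which $I(X;Y)/\Lambda^2$ has a finite limit $I_\infty$. The negative part of an information density has mean at most one. With Lemma 3, this shows that $(V,\imath/\Lambda^2)$ is tight. Let $(V_\infty,\iota)$ be a subsequential limit in law.

Every score satisfies $\mathbb E[\ell(X,Y)e^{-\imath}]\le1$. Hence $\imath\ge\ln\ell-\Lambda$ with probability at least $1-e^{-\Lambda}$. Apply Lemma 4 with $U=X$, $\chi=0$, $n=1$ and $\mathcal T=[\Lambda^2,T]$. For every $v>0$ and $\eta\in(0,1/2)$, we obtain
$$\mathbb P\big(V_\infty<v,\ \iota<(1-2\eta)\,2\kappa/v^2\big)\le\eta.$$
Letting $\eta\to0$ and taking all rational $v$ shows that $\iota\ge2\kappa/V_\infty^2$ almost surely. Fatou's lemma, Jensen's inequality and Lemma 3 now give
$$I_\infty\ge\mathbb E\iota\ge\mathbb E\frac{2\kappa}{V_\infty^2}\ge\frac{2\kappa}{(\mathbb EV_\infty)^2}\ge\frac\kappa\delta.\tag{9}$$

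For the relays constructed above, equality holds throughout (9). Strict convexity forces $V_\infty=\sqrt{2\delta}$, and then $\iota=\kappa/\delta$ almost surely. This holds for every subsequential limit, which proves (i). ∎

We return to Alice and Bob. Let $\underline R$ and $\overline R$ be the lower and upper limits of $\ln M_2(T)/\ln^2T$ as $T\to\infty$.

**Theorem 3.** *In Scenario 2, fix $\epsilon,\zeta>0$ with $\epsilon+\zeta<1$. For every $\delta>0$,*
$$0<\underline R\le\overline R\le\kappa/\delta,$$
*so that $\ln M_2(T)=\Theta(\ln^2T)$. Moreover,*
$$\kappa\zeta^2\le\liminf_{\delta\to0}\delta\underline R\le\limsup_{\delta\to0}\delta\overline R\le\frac{\kappa\zeta^2}{(1-\epsilon)^2}.$$

**Proof.** *(Achievability)*

**Construction**: Willie's covertness budget may be much larger than Alice's. She compensates by spending hers on a secret fraction of the time scales.

Fix $0<\eta<\min(\epsilon,\zeta/4)$ and put $v=\sqrt{2\delta}/(\zeta-3\eta)$. Let $n$ be the least positive integer such that
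$$\frac{c_0v}{\eta\sqrt n}\le\chi_0(\eta).$$
Split $(0,T]$ into $n$ windows, each with $\int h^2=\Lambda/n$. The key selects one uniformly, and Alice runs the encoder of Section III on it, with $\eta$ in place of $\epsilon$.

If window $j$ starts at $t_0$, let $\mathcal T_j$ be the part of it where $t\ge\Lambda^2$ and $1+t\ge4(1+t_0)$. This removes only $\mathcal O(\ln\Lambda)$ from $\int h^2$. By (6), Lemma 4 applies on $\mathcal T_j$ when window $j$ is selected. Bob uses the resulting score.

**Analysis**: *(Covertness)* For each window, the law of $X$ is within total variation distance $\eta$ of $\mathbb P_0$. The same is then true of the mixture.

*(Reliability)* For any $\delta$-covert relay, Lemma 3 gives
$$\frac1n\sum_j\mathbb P\big(V(\mathcal T_j)>v/n\mid H_0\big)\le\frac{\sqrt{2\delta}}v=\zeta-3\eta.$$
When Alice transmits in window $j$, the $j$th probability increases by at most $\eta$. By Lemma 4, the true codeword therefore has $\ln\ell\ge(1-\eta)2\kappa\Lambda^2/(nv^2)$ except with probability at most $\zeta-\eta$. By (4), for large $T$ the scheme is $\zeta$-reliable whenever $\ln M\le(1-2\eta)2\kappa\Lambda^2/(nv^2)$.

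*(Number of Covert Bits)* We have shown that
$$\underline R\ge(1-2\eta)\frac{\kappa(\zeta-3\eta)^2}{n\delta}>0.$$
For fixed $\eta$ and small $\delta$, we have $n=1$. Letting $\delta\to0$ and then $\eta\to0$ gives the lower bound $\kappa\zeta^2$.

*(Converse)* Let Willie use the relay of Theorem 2, and take its output law under $H_0$ as the reference law in (5). Suppose that $\ln M\ge R\Lambda^2$ with $R>\kappa/\delta$. Property (i) gives $\mathbb P_e\ge1-\epsilon-o(1)>\zeta$. Hence $\overline R\le\kappa/\delta$.

For small $\delta$, Willie does better by acting only occasionally. Fix $p\in(\zeta/(1-\epsilon),1]$ and $\eta\in(0,1)$, and put $\delta'=(1-\eta)\delta/p^2$. With probability $p$ he uses the relay of Theorem 2 with budget $\delta'$. Otherwise he forwards every packet immediately.

Under $H_0$, his output has likelihood ratio $1+p(\mathcal L-1)$. By property (ii) and (3), its relative entropy converges to
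$$\mathbb E\,\phi\Big(1+p\big(e^{\sqrt{2\delta'}\xi-\delta'}-1\big)\Big)\le p^2\delta'+\mathcal O(\delta'^{3/2}).$$
For small $\delta$ this is less than $\delta$, so the strategy is allowed for large $T$. If $\ln M\ge R\Lambda^2$ with $R>\kappa/\delta'$, then $\mathbb P_e\ge p(1-\epsilon)-o(1)>\zeta$. Thus $\delta\overline R\le\kappa p^2/(1-\eta)$ for small $\delta$. Let $p\downarrow\zeta/(1-\epsilon)$ and $\eta\to0$. ∎

The converses of Theorems 1 and 3 use only the fact that $X$ is close in law to a Poisson process. Both theorems therefore remain true if Alice may create the packet stream herself.

## VI. Conclusion

We have studied covert timing channels on Poisson traffic when the warden can causally delay packets. Under a hard budget on average delay, we found the exact covert capacity, and showed that state-dependent exponential servers suffice to hold Alice to it. When the warden must instead remain covert, his output retains at least $(\kappa/\delta+o(1))\ln^2(\lambda T)$ nats about his input, and this value is attained. At fixed covertness and error levels with $\epsilon+\zeta<1$, Alice's throughput is then of order $\ln^2(\lambda T)$.

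Theorem 3 identifies the coefficient of this throughput only in the limit of small $\delta$ and $\epsilon$. Its value for fixed parameters remains open. We have also not treated limited keys, non-Poisson traffic, or wardens who insert or drop packets.

## Appendix

**Proof of Fact 1.** The quantity $\Phi(\pi)$ is the relative entropy of the right shift of $\pi$ with respect to $\pi$, so it is nonnegative and convex. Hence $C$ is convex and nonincreasing. A geometric $\pi$ gives $C(b)\le\ln(1+1/b)$. In particular, $C$ is continuous and tends to zero.

If $C(b)=0$, the certificate $(1,0,0)$ suffices. Otherwise $C$ has a subgradient $-\theta<0$ at $b$, and
$$\Phi(\pi)+\theta\bar\pi\ge C(b)+\theta b\quad\text{for every }\pi.\tag{10}$$
Take any $0<\gamma<C(b)+\theta b$, and define
$$r_0=0,\qquad r_{q+1}=\exp(r_q-1+\gamma-\theta q).$$

Suppose that this sequence is strictly increasing. It is then unbounded, since otherwise the recursion would force $r_q\to0$. So $\pi_q\propto1/(r_1\cdots r_q)$ is a distribution with finite mean, and $\sum_q\pi_qr_q=1$. Consequently
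$$\Phi(\pi)=\sum_q\pi_q\ln r_{q+1}=\gamma-\theta\bar\pi,$$
which contradicts (10).

Thus $r_{q_0+1}\le r_{q_0}$ for some $q_0\ge1$. Put $r(q)=r_{\min(q,q_0)}$ for $q\ge1$, and $r(q)=\eta\in(0,\gamma)$ for $q\le0$. Then $(r,\gamma-\eta,\theta)$ satisfies (7). Let $\eta\to0$ and $\gamma\uparrow C(b)+\theta b$. ∎

**Proof of Fact 2.** We use $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$, the positivity of $\mathrm{Ai}$ on $(-a,\infty)$, and the expansion $\mathrm{Ai}'(x)/\mathrm{Ai}(x)=-\sqrt x+\mathcal O(1/x)$ as $x\to\infty$ [21].

(i) Choose $a'<a_1<a_2<a$. For $x\ge0$, let $g(x)=-2\,\mathrm{Ai}'(x-a_2)/\mathrm{Ai}(x-a_2)$. Then
$$g'-g^2/2=2(a_2-x),\qquad g(x)^2/2=2(x-a_2)+o(1)\ \text{ as }x\to\infty.$$
Pick $x_0>0$ with $g(x_0)^2/2\le2(x_0-a_1)$. Redefine $g$ to equal $g(x_0)$ for $x>x_0$ and $g(0)$ for $x<0$. Now $g$ is bounded and Lipschitz, and $g'-g^2/2\ge2(a_1-x)$ for almost every $x\ge0$.

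Set $r(q)=\exp(g(q/H)/H)$. Uniformly in $q\ge0$,
$$\ln r(q+1)-r(q)+1=\frac1H\int_{q/H}^{(q+1)/H}\Big(g'-\frac{g^2}2\Big)+\mathcal O(H^{-3})\ge\frac{2a_1}{H^2}-\frac{2q}{H^3}-\mathcal O(H^{-3}).$$
Since $a_1>a'$, this proves (i).

(ii) Let $\psi(x)\propto\mathrm{Ai}(x-a)$ on $[0,\infty)$, with $\int\psi^2=1$. This is the classical ground state of a linear potential. Write $P=\int\psi'^2$ and $m=\int x\psi^2$. Multiply $\psi''=(x-a)\psi$ by $\psi$ and by $2x\psi'$, and integrate. This gives $P=a-m$ and $P=2m-a$, so $m=2a/3$ and $P=a/3$. Rescaled to mean one, the density $\psi^2$ has Fisher information $4Pm^2=16\kappa$.

To make it regular, take a smooth cutoff $0\le\varphi\le1$ supported in $[\eta,2/\eta]$ and equal to one on $[2\eta,1/\eta]$. Choose it with derivative $\mathcal O(1/\eta)$ on the left transition interval and $\mathcal O(\eta)$ on the right one. Let $w\propto\psi^2\varphi^4$. Then $w'/w=2\psi'/\psi+4\varphi'/\varphi$ lies in $L^4(w)$. Since $\psi(0)=0$, we have $\psi\varphi^2\to\psi$ in the Sobolev space $H^1$ as $\eta\to0$, and the means converge as well. Rescaling $w$ to mean one proves (ii). ∎
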